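# Optimality of the noisy-or in the URNS model when the errors are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unsupervised information extraction system must turn the number of times it has extracted a statement into a probability that the statement is true. The URNS model of Downey, Etzioni and Soderland does this by specifying how often true and false statements repeat. It was introduced to replace the noisy-or rule, which appears to rest on an untenable independence assumption.

The error frequencies, however, are the least known part of the model. What should a system report if they may be arbitrary?

We prove that the answer is the noisy-or. Among all rules that guarantee a given log loss per erroneous extraction, it has the least expected loss on every true statement, in every urn, at every sample size. Uniformly best rules always exist exactly when the loss is completely monotone. When the precisions and target frequencies are known, we construct a worst-case error distribution whose URNS posterior is exactly a noisy-or. Reading the whole corpus improves on this rule's worst-case total loss by $O(n^{M/(M+2)})$ for $n$ draws from $M$ urns, and this order is sharp. For one urn with precision at least one half, not knowing the target frequencies costs a factor $(1+o(1))\log_4 n$.

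*Keywords:* Information extraction, Noisy-or, Minimax, Compound decisions

## 1. Introduction

Information extraction systems collect statements from text using patterns such as "cities including $x$". The patterns make mistakes, so each extracted label needs a probability of being correct. Without hand-labeled examples, the main evidence is repetition.

An early way to use this evidence is the *noisy-or* [1,14]. A label extracted $k$ times receives probability $1-(1-h)^k$, where $h$ is traditionally the precision of the extractor. Downey, Etzioni and Soderland [4] objected that this formula ignores the sample size and the rates at which labels repeat. Their URNS model treats extractions as draws from urns of target and error labels, and applies Bayes' rule. In their unsupervised experiments its log likelihood was 15 times closer to the ideal than that of the noisy-or.

Bayes' rule needs a description of the errors. In [4] the number of error labels, their Zipf exponent and their correlation across extractors are set by hand. Yet errors come from misspellings, parsing failures, rumors and spam, and need not follow any one law. This suggests the following question.

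> **The unknown-error question:** Which probabilities should an extraction system report if the error labels may have any frequencies, correlated across extractors in any way?

### 1.1. The noisy-or as an optimal rule

The answer is the rule that URNS was designed to replace, with a different parameter. We establish this in three forms.

The first needs no knowledge of the targets. Call a rule *safe* if its expected log loss on error labels never exceeds a stated price per erroneous draw. The noisy-or is the best safe rule for every target label in every urn simultaneously (Theorem 3). The result is exact, and the competing rules may inspect the whole corpus and fit any model to it. We also determine all convex losses for which such a result holds (Theorem 4).

The second assumes that the precisions and target frequencies are known. We find worst-case errors explicitly: each target is accompanied by a geometric sequence of rarer imitations. For these errors the URNS posterior is a noisy-or (Theorem 7). We then find the sharp order of what a rule can gain by looking at the counts of other labels (Theorems 10 and 11).

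The third concerns the parameter. For one urn, the optimal value of $-\log(1-h)$ is of the order of the number of distinct targets seen, divided by the sample size. This single number matters: a rule that knows nothing about the targets must lose a factor of about $\log_4 n$, and need lose no more (Theorem 13).

### 1.2. Paper outline

Section 2 defines the model and proves uniform optimality. Section 3 gives the minimax results, first with known and then with unknown target frequencies. Each of these sections closes with related work. Section 4 lists open directions, and Section 5 concludes.

## 2. URNS with unknown errors

There are $M$ urns, one for each extractor. A *configuration* consists of:

- $C$ and $E$, disjoint countable sets of target labels and error labels;
- a *rate vector* $\lambda_x\in[0,\infty)^M$ for each label $x$, giving its expected number of extractions from each urn.

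The sample size of urn $m$ is $n_m=\sum_x\lambda_{x,m}<\infty$, and $n=\sum_m n_m$. The precision $p_m$ is the share of $n_m$ due to targets. Thus $B_m=(1-p_m)n_m$ is the expected number of erroneous draws from urn $m$. We write $|v|$ for the sum of the coordinates of a nonnegative vector. Logarithms are natural unless a base is shown.

Let $K_x$ be the vector of counts of $x$. We use both sampling schemes of [4]. Under *fixed sampling*, urn $m$ yields $n_m$ independent draws with probabilities $\lambda_{x,m}/n_m$. Under *Poisson sampling*, the $K_{x,m}$ are independent Poisson variables with means $\lambda_{x,m}$.

A label is *seen* if $K_x\ne0$. The corpus is summarized by its histogram $N$, where $N_k$ is the number of labels with count vector $k\neq 0$. A *rule* assigns each seen label a probability $P_x=P(K_x;N)$. This includes URNS with parameters fitted to the corpus by any method. A rule is *count-only* if it does not depend on $N$. Its loss is the negative log likelihood

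$$L(P)=\sum_{x\in C\text{ seen}}-\log P_x+\sum_{x\in E\text{ seen}}-\log(1-P_x).$$

It is convenient to describe a rule by its *stake* $T_x=-\log(1-P_x)$, with $T_x=0$ for unseen labels. A seen error costs $T_x$ and a seen target costs $\psi(T_x)$, where

$$\psi(t)=-\log(1-e^{-t}),\qquad r(t):=-\psi'(t)=\frac1{e^t-1}=\sum_{j\ge1}e^{-jt}.\tag{1}$$

The function $\psi$ is decreasing and strictly convex. We will use the elementary bounds

$$1-t\le t\,r(t)\le1,\qquad t^2r(t)\le1,\qquad \psi(t)\le\log(1+1/t),\qquad \psi(t)+t\ge\log4.\tag{2}$$

The *noisy-or with weights* $\beta\in(0,\infty)^M$ is the rule with stake $\beta\cdot k$:

$$P_\beta(k)=1-e^{-\beta\cdot k}=1-\prod_m(1-h_m)^{k_m},\qquad h_m=1-e^{-\beta_m}.$$

### 2.1. Safe rules

The noisy-or pays exactly $\beta_m$ for each erroneous draw from urn $m$, however those draws are distributed among labels. We compare it with all rules that meet the same guarantee in expectation.

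**Definition 1.** A rule is **$\beta$-safe** if, in every configuration, its expected loss on error labels is at most $\beta\cdot B$. Under fixed sampling the configurations range over those with the given sample sizes. Under Poisson sampling they are unrestricted.

A safe rule can be more confident than the noisy-or at some counts. For example, take one urn with Poisson sampling, and change the stakes at $k=1,2,3$ to $\beta-\varepsilon$, $2\beta+4\varepsilon$ and $3\beta-6\varepsilon$, for small $\varepsilon>0$. A label of rate $\lambda$ then has expected stake $\beta\lambda-\varepsilon\lambda(1-\lambda)^2e^{-\lambda}$, so the rule is safe. One might expect a change of this kind to help when the targets tend to appear twice. We show that it never helps.

**Lemma 2.** *Fix a configuration, a label $x$ and $u\ge0$, and put $t=\beta\cdot K_x$. Under either sampling scheme, every $\beta$-safe rule satisfies*

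$$\mathbb E[e^{-ut}T_x]\le\mathbb E[e^{-ut}t].$$

**Proof.** Form a new configuration by multiplying each $\lambda_{x,m}$ by $e^{-u\beta_m}$. Under fixed sampling, also rescale each urn to its original total. Declare $x$ to be the only error.

In both schemes, the new law of the counts has density $e^{-ut}/\mathbb E e^{-ut}$ with respect to the old one. Safety in the new configuration says that the new expectation of $T_x$ is at most the new expectation of $t$. This is the claim. □

**Theorem 3.** *Under either sampling scheme, let $P$ be any $\beta$-safe rule. In every configuration, every target label $x$ satisfies*

$$\mathbb E[-\log P_x;\ K_x\ne0]\ \ge\ \mathbb E[-\log P_\beta(K_x);\ K_x\ne0].$$

*Equality holds only if $P_x=P_\beta(K_x)$ almost surely on $\{K_x\neq0\}$.*

**Proof.** Put $t=\beta\cdot K_x$, and restrict all expectations to $\{K_x\ne0\}$. Sum Lemma 2 over $u=1,2,\dots$. By (1) and (2),

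$$\mathbb E[r(t)T_x]\le\mathbb E[r(t)t]\le1.$$

Strict convexity gives

$$\psi(T_x)\ge\psi(t)-r(t)(T_x-t),$$

with equality only when $T_x=t$. Taking expectations proves both statements. □

Thus the noisy-or is a *uniformly best* safe rule: no safe rule does better on any target in any configuration. Knowing the target frequencies, or estimating them from the corpus, is of no use to a safe rule once $\beta$ is chosen. Moreover, the proof uses safety only against errors that are rarer than the target in question.

### 2.2. Other loss functions

Is Theorem 3 special to log loss? Describe a general loss by its trade-off curve. A rule chooses a stake $T\in[0,\infty)$, and pays $T$ on an error and $\varphi(T)$ on a target. We assume that $\varphi$ is nonnegative, convex, nonincreasing and finite on $(0,\infty)$, with $\varphi(0)=\varphi(0+)$. Safety is defined as before.

Squared loss has $\varphi(t)=(1-\sqrt t)_+^2$. Classification error, with randomized decisions, has $\varphi(t)=(1-t)_+$. The exponential loss of boosting has $\varphi(t)=1/t$.

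A function on $(0,\infty)$ is *completely monotone* if $(-1)^d\varphi^{(d)}\ge0$ for all $d\geq 0$. By the Bernstein–Widder theorem [15, Chapter IV], this holds exactly when $\varphi$ is the Laplace transform of a positive measure on $[0,\infty)$. For continuous $\varphi$ it is also equivalent to

$$\sum_{s=0}^d(-1)^s\binom ds\varphi(t+sh)\ge0\qquad\text{for all }d\ge0,\ t,h>0.\tag{3}$$

**Theorem 4.** *Under fixed sampling, the following are equivalent.*

*(a) The curve $\varphi$ is completely monotone.*

*(b) For every $M$, all sample sizes and every $\beta$, the stake $\beta\cdot k$ is a uniformly best $\beta$-safe rule.*

*(c) For $M=1$ and all $n$ and $\beta$, some $\beta$-safe rule is uniformly best.*

**Proof.** If (a) holds, then $-\varphi'(t)=\int e^{-ut}\,\nu(du)$ for a positive measure $\nu$. Integrating Lemma 2 against $\nu$ and repeating the proof of Theorem 3 gives (b). Clearly (b) implies (c). Assume (c).

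*The linear stake is optimal for two labels.* Consider configurations with two labels, in which $x$ is drawn with probability $f\in(0,1)$. The uniformly best rule stakes some amount $T(k)$ on $x$ when $K_x=k$.

Suppose $k_0$ is the first index with $T(k_0)\ne\beta k_0$. Letting $f\to0$ in the safety condition gives $T(k_0)<\beta k_0$. Letting $f\to0$ in the comparison with the linear stake gives $\varphi(T(k_0))\le\varphi(\beta k_0)$. Since $\varphi$ is convex and nonincreasing, it is constant and minimal on $[T(k_0),\infty)$. Hence $\varphi(\beta k)\le\varphi(T(k))$ for all $1\le k\le n$. Whether or not $k_0$ exists, the linear stake is therefore optimal in these configurations.

*Perturbing the linear stake.* Choose $\beta$ so that $\varphi$ is differentiable at all its positive multiples. This excludes only countably many values. Put $a_k=-\varphi'(\beta k)$ and $(Da)_k=a_k-a_{k+1}$.

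Given $i\ge1$ and $l\ge0$, let $n=i+2l$ and define $w_k$ by $\sum_kw_kz^k=z^i(1-z)^{2l}$. For small $\varepsilon>0$, consider the count-only rule

$$T_\varepsilon(k)=\beta k-\varepsilon w_k\Big/\binom nk .$$

Its expected stake on a label of probability $f$ is $\beta nf-\varepsilon f^i(1-2f)^{2l}$, so it is safe. Differentiating its target loss at $\varepsilon=0$, with $f=1/2$, gives

$$(D^{2l}a)_i=\sum_kw_ka_k\ge0 .$$

Each sequence $D^{2l}a$ is thus convex. It is also bounded, because $0\le a_k\le a_1$, and so it is nonincreasing. Therefore $D^da\ge0$ for every $d$, odd or even.

*Passing to the limit.* A difference of step $j$ is a sum of $j$ shifted differences of step one. Hence $\sum_s(-1)^s\binom ds a_{i+sj}\ge0$ for all $i,j\ge1$.

Fix $h>0$. For all but countably many $t$, the convex function $\varphi$ is differentiable at every $t+sh$, and its one-sided derivatives are continuous there. Let $\beta\to0$ through admissible values, with $\beta i\to t$ and $\beta j\to h$. We obtain

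$$\sum_s(-1)^s\binom ds(-\varphi')(t+sh)\ge0 .$$

Integrating over an interval of length $h$ gives (3) of order $d+1$. Order zero holds by assumption, so (a) follows. □

Log loss and exponential loss therefore always admit a uniformly best rule. Squared loss and classification error do not, since a nonzero Laplace transform of a positive measure never vanishes.

### 2.3. Related work

The noisy-or is usually derived from independent sufficient causes [14], and recent work on evidence aggregation treats it in the same way [16]. Cozman [3] gives an axiomatic derivation. We know of no earlier optimality theorem for it under arbitrary errors. Robust aggregation [2,8] seeks worst-case guarantees for combining reports about one event. In our setting many labels share one budget of errors.

Grünwald and Dawid [7] showed how mean constraints lead to minimax rules whose log loss is linear in the constrained statistic. Farnia and Tse [5] obtain logistic regression in this way. That principle suggests a linear stake when an adversary chooses the counts themselves. In URNS the adversary chooses only the rates, and Theorem 4 shows that the uniform conclusion survives this restriction only for completely monotone losses.

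If $T_x$ were required to be exactly unbiased for $\beta\cdot\lambda_x$, Theorem 3 would follow from the Lehmann–Scheffé theorem [12], for every convex loss. Safety is an inequality, and it admits many more rules.

## 3. The noisy-or: Minimax results

Safety asks for a guarantee at every precision. URNS takes the precisions as inputs, so we now fix them and minimize the worst-case total loss. We address four questions.

1. Which weights should the noisy-or use?
2. Which errors are hardest to handle?
3. How much can a rule gain by reading the whole corpus?
4. What is lost when the target rates are unknown?

Throughout this section sampling is Poisson, $n_m>0$ and $0<p_m<1$.

### 3.1. Known target rates

The target rates may be a fixed list. They may also be $|C|$ independent draws from a known distribution, as in the Zipfian Case of [4]. In either case their expected total in urn $m$ is $p_mn_m$. Let $c(k)$ be the expected number of targets with count $k\ne0$. Then $S=\sum_kc(k)$ is the expected number of targets seen.

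An *error source* is a random countable family of error rates, independent of the targets, with expected total $B$. Fixing the total in expectation is the convention of [4, Section 3.3]. Proposition 12 treats exact totals. The minimax loss is

$$W=\inf_{P}\ \sup_{\text{error sources}}\mathbb E L(P).$$

Against every source, the noisy-or has expected loss

$$F(\beta)=\sum_kc(k)\,\psi(\beta\cdot k)+\beta\cdot B.$$

Write $V=\inf_\beta F(\beta)$, so that $W\le V$.

**Proposition 5.** *The function $F$ has a unique minimizer $\beta^*$, characterized by*

$$\sum_k k\,c(k)\,r(\beta^*\cdot k)=B.\tag{4}$$

*It satisfies $\beta^*\cdot B\le S\le\sum_m\beta^*_mn_m$. In particular, for one urn,*

$$\frac Sn\le\beta^*\le\frac S{(1-p)n},\qquad (1-p)S\le V\le S\log(1+n)+1.\tag{5}$$

**Proof.** We have $c(k)>0$ at each unit vector $k$. Hence $F$ is strictly convex, and it tends to infinity when any weight tends to zero or infinity. Setting its gradient to zero gives (4).

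Take the inner product of (4) with $\beta^*$ and use $1-t\le tr(t)\le1$. This gives

$$S-\sum_m\beta^*_mp_mn_m\le\beta^*\cdot B\le S.$$

The bounds on $V$ follow from $\beta^*B\le V\le F(1/n)$ and (2). □

The traditional choice $h=p$ incurs a loss linear in $n$, even when there are few targets. By (5), the optimal weight instead falls in inverse proportion to the redundancy $n/S$. This is consistent with the experiments of [4]: when both models were fitted to labeled data, URNS was 19% closer to the ideal than the noisy-or, rather than 15 times closer.

We next describe the worst errors.

**Definition 6.** For $j\ge1$, the **$j$th shadow** of a rate vector $\lambda$ is $\lambda^{(j)}=(\lambda_me^{-j\beta_m})_m$. Its weight is $w_j(\lambda)=\exp(-|\lambda-\lambda^{(j)}|)$. Let $\mu$ be the mean measure of the target rates. The **shadow source** with parameter $\beta$ is the Poisson process of error rates with mean measure

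$$\sum_{j\ge1}\int w_j(\lambda)\,\delta_{\lambda^{(j)}}\,\mu(d\lambda).$$

Let $e(k)$ denote the expected number of errors with count $k$. The URNS posterior of [4], with its sums averaged over the random rates, is $c(k)/(c(k)+e(k))$.

**Theorem 7.** *Under the shadow source, the numbers of errors with the various counts $k\ne0$ are independent Poisson variables with means $e(k)=c(k)r(\beta\cdot k)$. Consequently:*

*(a) The URNS posterior is exactly $P_\beta(k)$ wherever $c(k)>0$.*

*(b) The minimax loss among count-only rules is $V$, and the shadow source with parameter $\beta^*$ is least favorable. Every minimax count-only rule equals $P_{\beta^*}$ wherever $c(k)>0$.*

**Proof.** Write $\pi_\lambda(k)$ for the probability of count $k$ at rate $\lambda$. Direct substitution gives

$$w_j(\lambda)\,\pi_{\lambda^{(j)}}(k)=e^{-j\beta\cdot k}\,\pi_\lambda(k).$$

Sum over $j$, integrate against $\mu$ and use (1) to obtain $e(k)$. Independence follows from the marking theorem for Poisson processes. Part (a) is the identity $1/(1+r(t))=1-e^{-t}$.

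For $\beta=\beta^*$, equation (4) says that the source has expected total $B$. Against it, a count-only rule has expected loss

$$\sum_k\bigl[-c(k)\log P(k)-e(k)\log(1-P(k))\bigr].$$

Each nonzero term is uniquely minimized by the posterior $P_{\beta^*}(k)$. That rule has loss $V$ against every source, which proves (b). □

#### 3.1.1. The uniform and Zipfian cases

Take the numerical example of [4]: one urn, 2000 equally frequent targets, $p=0.9$, and a label seen three times. With $q=e^{-\beta^*}$ and $\lambda=pn/2000$, equation (4) becomes $\sum_{j\ge1}q^je^{-\lambda(1-q^j)}=1/9$. The minimax probability is about 81% at $n=10{,}000$ and about 55% at $n=20{,}000$. The traditional noisy-or reports 99.9% in both cases.

Now let the target rates have mean density proportional to $\lambda^{-1-a}$ on an interval $I$. This is a Zipf law with exponent $1/a$. With the same constant of proportionality, the shadow rates $\rho$ have density

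$$\rho^{-1-a}\sum_{j\ge 1:\ \rho e^{j\beta}\in I}e^{-j\beta a}\exp\bigl(-\rho(e^{j\beta}-1)\bigr).$$

On $I$ this is the same power law times a decreasing factor. The posterior increases with $k$, so these errors obey the "KnowItAll hypothesis" of [4]. Assuming that hypothesis would therefore not change Theorem 7.

### 3.2. Rules that read the whole corpus

A general rule can exploit the fact that the number of targets is not Poisson. We show that this is its only advantage. Let $\Delta$ be the relative entropy of the target histogram with respect to independent Poisson variables with means $c(k)$.

**Lemma 8.** $V-\Delta\le W\le V$.

**Proof.** Let $X$ and $Y$ be the target and error histograms, so that $N=X+Y$. Let $Q_\beta$ make all $X_k$ and $Y_k$ independent Poisson variables with means $c(k)$ and $c(k)r(\beta\cdot k)$.

Under $Q_\beta$, given $N$, the $X_k$ are independent binomials with parameters $N_k$ and $P_\beta(k)$. That is,

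$$Q_\beta(X\mid N)=e^{-L(P_\beta)}\prod_k\binom{N_k}{X_k}.$$

For any rule $P$, the binomial theorem now gives

$$\mathbb E_{Q_\beta}\bigl[e^{L(P_\beta)-L(P)}\mid N\bigr]=\sum_Xe^{-L(P)}\prod_k\binom{N_k}{X_k}=1.$$

Apply the Gibbs inequality $\mathbb E_{\mathcal P}\,g\le\mathrm{KL}(\mathcal P\|Q)+\log\mathbb E_Qe^g$. For any law $\mathcal P$ of $(X,Y)$ under which $L(P_\beta)$ is integrable,

$$\mathbb E_{\mathcal P}L(P)\ge\mathbb E_{\mathcal P}L(P_\beta)-\mathrm{KL}(\mathcal P\|Q_\beta).\tag{6}$$

Take $\beta=\beta^*$ and use the shadow source. By Theorem 7, the relative entropy in (6) is $\Delta$. □

To bound $\Delta$ we use the permanent and Gaussian argument of Han and Niles-Weed [9]. We include the version we need.

**Lemma 9.** *Draw one point independently from each of the discrete distributions $\pi_1,\dots,\pi_d$. Put $\tau=\sum_k\max_i\pi_i(k)$. The relative entropy of the resulting histogram, with respect to independent Poisson variables with the same means, is at most $2+(\tau+\frac12)\log(d+1)$.*

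**Proof.** Let $\bar\pi=\sum_i\pi_i$ and $A_{ii'}=\sum_k\pi_i(k)\pi_{i'}(k)/\bar\pi(k)$. The matrix $A$ is positive semidefinite and doubly stochastic. Its eigenvalues $a_i$ thus lie in $[0,1]$, and their sum is at most $\tau$.

Under the two laws, a histogram $H$ with points $k_1,\dots,k_d$ has probabilities

$$\mathcal P(H)=\frac{\operatorname{per}(\pi_i(k_j))}{\prod_kH_k!},\qquad Q(H)=\frac{e^{-d}\prod_j\bar\pi(k_j)}{\prod_kH_k!}.$$

Summing over ordered tuples and expanding both permanents gives

$$\sum_H\frac{\mathcal P(H)^2}{Q(H)}=\frac{e^d}{d!}\sum_{\sigma,\sigma'}\prod_jA_{\sigma(j)\sigma'(j)}=e^d\operatorname{per}A.$$

By Jensen's inequality, the logarithm of this quantity bounds the relative entropy.

Let $z$ be a circular complex Gaussian vector with covariance $A$. Wick's formula and the arithmetic–geometric mean inequality give, for $0<\theta<1$,

$$\operatorname{per}A=\mathbb E\prod_i|z_i|^2\le\frac{\mathbb E\|z\|^{2d}}{d^d}\le\frac{d!}{(d\theta)^d}\,\mathbb Ee^{\theta\|z\|^2}=\frac{d!}{(d\theta)^d}\prod_i\frac1{1-\theta a_i}.$$

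Use $1-\theta a_i\ge(1-\theta)^{a_i}$, take $\theta=d/(d+1)$, and apply $d!\le e\sqrt d\,(d/e)^d$. The result is $e^d\operatorname{per}A\le e^2\sqrt d\,(d+1)^\tau$. □

**Theorem 10.** *If the target rates are independent and identically distributed, then*

$$V-W\le\Delta\le1+\tfrac12\log|C|.$$

*For any fixed list of target rates and any $n\ge1$,*

$$V-W\le\Delta=O\bigl(n^{M/(M+2)}\bigr),$$

*with a constant depending only on $M$.*

**Proof.** In the first case, drawing a Poisson number of targets with mean $|C|$ would give exactly the independent Poisson histogram. The actual model is obtained by conditioning this number to equal $|C|$. That event has probability at least $1/(e\sqrt{|C|})$, which gives the bound.

In the second case we split the targets into groups. Relative entropy adds over independent groups. It can only decrease when their histograms are summed and the count $k=0$ is discarded.

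Each label with $|\lambda|<1/n$ forms its own group. If it is seen with probability $a\le|\lambda|$, its histogram of nonzero counts contributes $(1-a)\log(1-a)+a\le a^2$. These contributions total at most 1.

Group the other labels by the vector $j=(\lfloor\sqrt{\lambda_m}\rfloor)_m$, and let $d_j$ be the size of group $j$. Then

$$d_0\le n^2,\qquad\sum_jd_j\|j\|^2\le n.$$

In one dimension, $\sum_k|\partial_\lambda\pi_\lambda(k)|=\mathbb E|K-\lambda|/\lambda\le\lambda^{-1/2}$. Hence, for each integer $i\geq0$,

$$\sum_k\ \sup_{i^2\le\lambda\le(i+1)^2}\pi_\lambda(k)\le1+\int_{i^2}^{(i+1)^2}\lambda^{-1/2}\,d\lambda=3.$$

Lemma 9 therefore applies to each group with $\tau\le3^M$, and gives

$$\Delta\le1+O\Bigl(\sum_j\log(1+d_j)\Bigr).$$

Put $J=n^{1/(M+2)}$. For $j\ne0$,

$$\log(1+d_j)\le\frac{d_j\|j\|^2}{J^2}+2\max\Bigl(0,\log\frac J{\|j\|}\Bigr).$$

The first terms sum to at most $n/J^2=J^M$. For $v\ge1$, at most $(2v)^M$ vectors $j$ have $\|j\|\le v$. So the second terms sum to at most $2\int_1^J(2v)^M\,dv/v=O(J^M)$. The group $j=0$ contributes $O(\log(1+n))$. □

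These are bounds on the total loss over all labels. In the Zipfian Case of [4], no method of fitting the corpus improves on the worst-case loss of the noisy-or by more than $1+\frac12\log|C|$. For fixed lists, the next theorem shows that the order in Theorem 10 is exact.

**Theorem 11.** *Fix $M$ and $p\in(0,1)$, and let $n_m=n/M$ and $p_m=p$. For all large $n$ there is a fixed list of target rates with $V-W=\Omega(n^{M/(M+2)})$.*

**Proof.** *The targets.* Let $R=\lceil64/p\rceil$, and let $\ell\ge1$ be a constant chosen below. Take the largest integer $g$ such that $J=\ell g$ and $u=g^M$ satisfy $8MJ^2u\le pn$. For large $n$ we also have $pn\le16MJ^2u$, and $u=\Theta(n^{M/(M+2)})$.

For each $i\in\{0,\dots,g-1\}^M$, define a *box* of count vectors by

$$J+\ell i_m\le\sqrt{k_m}<J+\ell(i_m+1)\qquad\text{for all }m.$$

Give the box one *resident* target, with $\sqrt{\lambda_m}=J+\ell(i_m+\frac12)$. The residents have total rate at most $4MJ^2u\le pn/2$. Add $Ru$ targets of rate $(1,\dots,1)$, whose total rate is $o(n)$. Finally, add one target with equal coordinates to bring the total to $pn$.

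By symmetry, $\beta^*=(b,\dots,b)$. Proposition 5 gives $S/n\le b\le S/((1-p)n)$, and $Ru/2\le S\le(R+2)u$. In every box $MJ^2\le|k|\le4MJ^2$. So the noisy-or stake $t=b|k|$ satisfies

$$2\le t\le t_1:=\frac{R+2}{1-p}.$$

Put $\gamma=r(t_1+1)<\frac12$. This constant does not depend on $\ell$.

*The improved rule.* Raise the stake by 1 for a label that is alone in its box. Lower it by 1 for each label that shares a box. Leave all other stakes unchanged.

Call a box *clean* if it contains its resident and no other target. In a clean box with no errors, the loss changes by $\psi(t+1)-\psi(t)\le-\gamma$. In a clean box with at least one error, it changes by at most $\psi(1)-1<-\frac12$. Every clean box thus saves at least $\gamma$, whatever the errors do.

Call a target *stray* if it is a resident outside its own box, or a nonresident inside some box. If there are $Z$ strays, then at most $2Z$ boxes are not clean, and these contain at most $3Z$ targets. Each such target adds at most $\psi(1)<1$ to the loss. The errors in each such box add at most 1. The total change is therefore at most

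$$-\gamma(u-2Z)+5Z\le-\gamma u+6Z.$$

A Poisson variable satisfies $\mathbb E(\sqrt K-\sqrt\lambda)^2\le\mathbb E(K-\lambda)^2/\lambda=1$. Markov's inequality gives

$$\mathbb EZ\le\frac{4Mu}{\ell^2}+\frac{Ru}{J^2}+1.$$

Choose $\ell$ with $24M/\ell^2\le\gamma/2$. Against every source, the new rule has expected loss at most $V-\gamma u/2+o(u)$. □

For one urn, requiring the error rates to be fixed and to have total exactly $B$ changes the minimax loss very little. Let $W^\circ$ be the minimax loss over such families of errors.

**Proposition 12.** *For $M=1$ and $n\ge2$,*

$$0\le V-W^\circ\le\Delta+O(\sqrt S+\log n),$$

*with a constant depending only on $p$.*

**Proof.** The noisy-or shows that $W^\circ\le V$. If $S<16/(1-p)^2$, the other inequality follows from (5). Otherwise put $\sigma=\sqrt S/\beta^*$, so that $\sigma\le n/\sqrt S\le B/4$.

The expected total rate of the shadow source decreases continuously to zero as its parameter grows. Choose $\beta\ge\beta^*$ so that this expectation is $B-2\sigma$. Since $tr(t)\le1$, we have $\beta\le S/(B-2\sigma)\le2S/B$.

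The variance of the total rate is the expected sum of the squared rates. By (2), it equals

$$\sum_kk(k-1)c(k)r(\beta k)\le S/\beta^2\le\sigma^2.$$

Condition on the total being at most $B$, an event of probability at least $3/4$. The conditional mean is at least $B-4\sigma$. Add one filler error label to make the total exactly $B$.

Ignore the filler's own loss, which is nonnegative. On the other labels, $P_\beta$ has expected loss at least

$$F(\beta)-4\beta\sigma\ge V-\frac{8\sqrt S}{1-p}.$$

A rule also sees the filler's count $G$. Extend $Q_\beta$ by making $G$ an independent geometric variable on $\{0,1,\dots\}$ with mean $B$. The proof of (6) applies conditionally on $G$. By the chain rule, the relative entropy is at most

$$\Delta+\log\tfrac43+\log(1+B)+\mathbb EG\cdot\log(1+1/B),$$

and $\mathbb EG\le B$. This bounds the loss of every rule from below, on average over families of total exactly $B$. The same bound then holds for the supremum over those families. □

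Since $V\ge(1-p)S$, the ratio $W^\circ/V$ tends to one whenever $S$ grows faster than $\Delta+\log n$.

### 3.3. Unknown target rates

We now take one urn and suppose that the rule knows only $n$ and $p$. Knowing $S$ as well would be enough to come within a constant factor of $V$. Indeed, $S/B\ge\beta^*$ by (5), so

$$F(S/B)\le V+S-\beta^*B\le V+pS\le V/(1-p).$$

Without $S$ there is an unavoidable cost. Define

$$\rho_n=\inf_P\ \sup\ \frac{\mathbb EL(P)}V.$$

The supremum is over configurations with sample size $n$ and precision exactly $p$, and $V$ is computed from the target rates of the configuration.

**Theorem 13.** *For fixed $p\in[\frac12,1)$,*

$$\log_4n-O(\log\log n)\le\rho_n\le\log_4n+O(1).$$

**Proof.** *Upper bound.* Put $a=B+n^{2/3}$. Sort the seen labels by increasing count, breaking ties at random. Call the longest initial segment with total count at most $a$ *low*, and the other labels *high*. Stake $K_x/n$ on low labels, and report probability $\frac12$ for high labels. Averaging the reported probabilities over the tie-breaking gives a rule in our sense, with no greater loss by convexity.

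Let $Z$ be the number of low targets, $i$ the number of high errors, and $U$ the total count of all errors. We claim that $i\le Z$ when $U\le a$. Suppose there are high labels, and let $k_*$ be their least count. The low labels have total count greater than $a-k_*$, of which targets supply at most $Zk_*$. Hence

$$ik_*<U-(a-k_*-Zk_*)\le(Z+1)k_*,$$

which proves the claim.

The variable $U$ is Poisson with mean $B$, so a Chernoff bound gives $\mathbb E[U;U>a]=O(1)$. Low errors cost at most $U/n$ in total, and each low target costs at most $\log(1+n)$. When $U\le a$, the claim shows that there are no more high labels than seen targets. Therefore

$$\mathbb EL\le\mathbb EZ\cdot\log(1+n)+S\log2+O(1).$$

The low targets have total count at most $a$. So (2) gives

$$V\ge\frac Ba\,\mathbb E\sum_{x\text{ a low target}}\bigl[\psi(\beta^*K_x)+\beta^*K_x\bigr]\ge\frac Ba\,\mathbb EZ\cdot\log4.$$

Also $V\ge(1-p)S$ and $S\ge1-e^{-pn}$. Dividing, we obtain

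$$\mathbb EL/V\le(a/B)\log_4(1+n)+O(1)=\log_4n+O(1).$$

*Lower bound.* Take a label $y$ of rate $B$ and a set $H$ of $\lceil B^2\rceil$ labels with equal rates totaling $B$. If $p>\frac12$, add a label of rate $(2p-1)n$. The expected number $s$ of seen labels in $H$ lies in $[B-1,B]$.

Consider the two configurations with $E=H$ and with $E=\{y\}$. Both have precision $p$, and they give the data the same law.

In the first there are at most two targets, each with rate of order $n$. Using $\psi(t)\le1/t$ and $\mathbb E[1/K;K\ge1]\le2/\lambda$, we get $V\le F(1/n)\le A$ for a constant $A$ depending on $p$. In the second, $V\le F(\log2)\le(2B+1)\log2$.

Suppose a rule achieves ratio $\rho\le\log n$, and let $v=\mathbb E\sum_{x\in H\text{ seen}}P_x$. Since $-\log(1-P_x)\ge P_x$, the first configuration forces $v\le A\log n$. By Jensen's inequality, the loss in the second is at least $s\log(s/v)$. Thus

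$$\rho\ge\frac{s}{(2B+1)\log2}\,\log\frac s{A\log n}=\log_4n-O(\log\log n).\qquad\square$$

### 3.4. Related work

Comparing count-only rules with rules that see all the data is a theme of compound decision theory, from Hannan and Robbins [11] to Greenshtein and Ritov [6]. Han and Niles-Weed [9] introduced the permanent method used in Lemma 9. The idea of partitioning Poisson rates into groups before applying such a bound comes from Han, Niles-Weed, Shen and Wu [10].

The sharpest related bounds we know are those of Liang and Han [13]. For $d$ Poisson rates in $[0,h]$, with $\log d<h\le d^{1.99}$, they show that the largest $\chi^2$ divergence between a permuted sample and its independent counterpart is $\exp(\Theta(\sqrt{h\log d}))$. Applying their bounds below a cutoff gives $\Delta=O((n\log n)^{1/3})$ for one urn. Theorem 10 uses the constraint on the total rate to remove the logarithm, and it covers any number of urns. Theorem 11 shows that the resulting order is attained by the gap in minimax loss itself.

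## 4. Future work

Our guarantees concern worst-case loss, and we report no experiments. When the errors do follow a known law, URNS with that law can be much better than any noisy-or. It would be useful to find the best rule for a given Zipf model subject to a bound on its worst-case loss. Minimax deviation from the ideal log likelihood, the measure plotted in [4], is a separate problem that we have not solved.

Theorem 13 allows arbitrary targets. The cost of not knowing their rates may be smaller when the targets are known to be Zipfian. Finally, Theorem 4 shows that squared loss and classification error need not admit a uniformly best rule, but it does not identify their minimax rules.

## 5. Conclusions

The noisy-or has a justification inside the URNS model that does not treat extractions as independent votes. It is the uniformly best rule for a given price per erroneous draw, a property that comes from the complete monotonicity of log loss. With the right weights, it is also the exact URNS posterior for an explicit worst-case error distribution. Its weights should fall as redundancy grows, and for one urn with precision at least one half, having no knowledge of the targets costs a factor asymptotic to $\log_4n$.
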